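# Tight Worst-Case Bounds for Centralized Delay-Aware Network Coding in Adversarial Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online scheduling in an arbitrary wireless network with $N$ nodes, noiseless links and adversarial traffic. Each transmission costs $C$, and each packet costs one unit per slot of delay. The scheduler is centralized, has unlimited computation, and may use any causal zero-error network code. When the number of transmissions per slot is unlimited, we show that the optimal competitive ratio, in the worst case over networks and over $C$, is $\Theta(\log N/\log\log N)$. The upper bound is deterministic. The lower bound holds at a single relay with side information whenever $C\ge N$, even for randomized schedulers that use nonlinear codes with memory. We also treat the joint design of medium access, routing and coding under interference. With $s$ channels against a one-channel offline optimum, the worst-case optimal ratio is $N^{\Theta(1/s)}$ for $12\le s\le c\log N/\log\log N$, where $c>0$ is an absolute constant. None of the guarantees depends on the number of packets.

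## I. Introduction

A wireless node can serve several destinations with one coded transmission, provided that the right packets are present together. Waiting creates such opportunities at the price of delay. A scheduler that cannot predict the traffic must decide which packets are worth holding.

Hsu [1] studied this question for a relay between two neighbors under adversarial traffic. When only one of the relay's two queues may wait, the algorithm of [1] has a competitive ratio that tends to $e/(e-1)$ as the transmission cost grows. That guarantee concerns one relay, pairwise XORs, and a given medium access control (MAC) protocol. General networks, a transmission constraint shared by several flows, and the joint design of MAC and coding were left for future work.

Behind these problems lies one question: *how much must a coded network lose by not knowing its traffic?* Two difficulties arise beyond the two-way relay. First, an offline schedule can coordinate routes, codes and channel access over many hops and time scales. Second, an online scheduler can hedge by sending a combination that is useless now and becomes decodable later. A lower bound therefore cannot simply count the packets that each transmission serves. This paper determines the order of the worst-case loss.

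### A. Contributions

All results concern centralized scheduling with unlimited computation, noiseless links and zero-error codes. Costs are summed over the entire network.

1. **The optimal ratio.** With unlimited transmissions per slot, a deterministic algorithm is $O(\log N/\log\log N)$-competitive in every $N$-node network and for every $C$. At a single relay with side information and $C\ge N$, every randomized algorithm has ratio $\Omega(\log N/\log\log N)$. Thus a constant ratio as in [1] is impossible for general networks. For a suitable $C$, the lower bound also holds in a directed multi-hop network where each packet is initially known only to its source.

2. **Joint MAC, routing and coding.** Under interference, the algorithm has the same order of ratio against the best one-channel schedule if it is given $O(\log N/\log\log N)$ channels. With $s$ channels, where $12\le s\le c\log N/\log\log N$, the worst-case optimal ratio is $N^{\Theta(1/s)}$. This holds for every $C\ge0$, including pure delay minimization.

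3. **The energy–delay trade-off.** Let $s$ be in the same range, let $C\ge N$, and let transmissions be unlimited. Consider guarantees of the form "$s$ times the offline transmission cost plus $\beta$ times the offline delay." The best $\beta$ in the worst network is $N^{\Theta(1/s)}$.

### B. Related works

The two-way relay under stochastic traffic was studied in [2], [3]. A relay whose neighbors have arbitrary side information faces the index coding problem [4], [5]. Neely, Tehrani and Zhang [6] gave stabilizing algorithms for index coding with random arrivals. Ghasemi and Ramamoorthy [7] studied offline and online coded caching with deadlines. Andrews and Zhang [8] proved stability for uncoded multi-hop networks under adversarial traffic. These works do not give a competitive ratio for transmissions plus delay.

The closest competitive results concern models in which a purchase serves a set of requests at once and leaves nothing behind. Carrasco et al. [9] proved a ratio logarithmic in the number of requests. Azar and Touitou [10] used prize-collecting subproblems to obtain a ratio logarithmic in the number of request types. In our setting the former number is unbounded and the latter can be exponential in $N$. These models also have no interference and no coding across purchases.

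We borrow the following ideas.

- Our algorithm uses prize-collecting subproblems, as in [10].
- It serves packets at geometrically spaced times with a slowly growing ratio. Bienkowski et al. [11] did this to obtain an $O(\log n/\log\log n)$ ratio for facility location with $n$ clients and linear delay.
- Extra channels are a form of resource augmentation [12].
- The recursive outline of our lower bound follows those for set cover with delay [13], [14].
- Its averaging over future demands resembles the converse for coded caching [15].

The new ingredients are a grid of side information with an information inequality valid for every causal code, and a rule that shares boundedly many channels among unboundedly many time scales.

## II. System overview

### A. Network model

There are $N\ge2$ nodes, and time is divided into slots $t=1,2,\dots$. A *mode* specifies a set of transmitting nodes and the nodes that hear each of them. A network is any family of modes, including the silent mode, with two properties:

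- In each mode, a node hears at most one transmitter.
- If $v$ hears $u$ in some mode, then $v$ hears $u$ in a mode where only $u$ transmits. We then call $u\to v$ a *link*.

The family describes the topology and the interference. With $s$ *channels*, the scheduler chooses $s$ modes in each slot, one per channel. With $s=\infty$ it may choose any finite number, as in the main model of [1].

A packet has a *payload* in a finite abelian group $\Sigma$ with $|\Sigma|\ge2$, for example a bit string. Its *header* specifies an arrival slot, a set of *holders* that know the payload from that slot on, and a destination. The destination is not a holder, and it is reachable from some holder along links. Hence a single packet can be *forwarded* without coding in at most $N$ slots and $N$ transmissions. An *arrival pattern* $\mathbf A$ is a finite list of headers, and $n$ denotes its length.

A *transmission* is one symbol of $\Sigma$. It may be any function of the payloads that the transmitter holds and the symbols that it heard in earlier slots. A *schedule* specifies the modes and these functions. It is known to all nodes and depends on headers only. A packet is *delivered* in the first slot at whose end its destination can recover it without error. Its *delay* is the delivery slot minus the arrival slot.

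In the *single-relay network*, one relay holds every packet and is the only transmitter. The other $N-1$ nodes, called *receivers*, all hear it. The relay of [1] is the case of two receivers, each holding the packets destined for the other.

### B. Problem formulation

Let $M(\sigma)$ be the number of transmissions of a schedule $\sigma$, and let $D(\sigma)$ be its total delay, which is infinite if some packet is never delivered. For $C\ge0$, the total cost is
$$J(\sigma)=C\,M(\sigma)+D(\sigma).$$
Let $OPT_\mu(\mathbf A)$ be the minimum cost with $\mu\in\{1,\infty\}$ channels.

**Definition 1.** An algorithm is *online* if its choices in slot $t$ depend only on the headers that have arrived by slot $t$ and on its random bits. It is *$\gamma$-competitive against $OPT_\mu$* if $\mathbb E[J]\le\gamma\,OPT_\mu(\mathbf A)$ for every $\mathbf A$.

A *code for* a set $S$ of packets is a schedule that delivers $S$ when these are the only packets and all of them arrive in slot 1. It can be run at any time after the packets of $S$ have arrived.

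**Lemma 2.** Suppose that under $\sigma$ all packets of $S$ arrive and are delivered within an interval of slots. Then some code for $S$ uses exactly the modes that $\sigma$ uses in that interval. Moreover, $|S|$ is at most the number of receptions in the interval. In particular, $n\le N\,M(\sigma)$ if $\sigma$ delivers every packet.

*Proof.* Set every payload outside $S$ to zero. The symbols sent before the interval become known constants, so the functions of $\sigma$ within the interval form a code for $S$.

Now also set to zero the payloads not destined for a given node $v$. Node $v$ holds none of the remaining payloads and recovers all of them. It must therefore hear at least as many symbols in the interval as it has packets in $S$. Sum over $v$. ∎

## III. Online scheduling for an arbitrary network

### A. Overview of the method

Packets pass through queues $Q_0,Q_1,\dots$ that are served at geometrically increasing periods. A service either codes a packet or pays in advance for its wait in the next queue. Lemma 2 turns pieces of an offline schedule into options for each service. We show that the offline delay is charged through a geometric series, and that the offline transmissions are charged at only a few levels.

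When channels are scarce, we skip a service if too many earlier ones are still transmitting. One of those must then contain so many packets that it pays for the omission.

### B. The algorithm

Fix $\mu\in\{1,\infty\}$ and an even integer $B\ge2$. Put
$$a_j=B^j,\qquad \theta_j=4a_{j+1},\qquad K=1+\lceil\log_B(16N^3)\rceil .$$
A code is *admissible at level $j$* if it uses at most $a_j$ slots and $4\mu$ channels.

> **Algorithm 1.** In slot $t$:
>
> 1. Put the new packets in $Q_0$ and serve level 0.
> 2. If $B$ divides $t$, serve the largest level $j$ for which $a_j$ divides $t$.
>
> To serve level $j$:
>
> 3. If $\mu=1$, $j\ge1$, and $K$ earlier batches of positive level still occupy slot $t$, then the service is *blocked*. Set $S=\emptyset$.
> 4. Otherwise, choose $S\subseteq Q_j$ and an admissible code for $S$ that minimize
> $$C\cdot(\text{number of transmissions})+\theta_j|Q_j\setminus S|. \tag{1}$$
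> Break ties in favor of fewer transmissions. Delete the silent slots of the code and start it in slot $t$. This run is a *batch of level $j$*.
> 5. Move $Q_j\setminus S$ to $Q_{j+1}$ and empty $Q_j$.

The *value* of a service is (1), with no transmissions if the service is blocked. Let $\Phi$ be the sum of all values.

### C. Analysis of Algorithm 1

The first lemma collects the properties that do not involve an offline schedule.

**Lemma 3.**

1. The level-$j$ services have disjoint *windows*. Each window is an interval containing the arrival slots of all packets in $Q_j$ at that service. Its length is 1 if $j=0$, and $a_j$ or $2a_j$ otherwise.
2. If $\mu=1$, a batch with $m$ packets lasts at most $Nm$ slots, and the algorithm uses at most $4(K+1)$ channels.
3. If a level-$j$ service is blocked, then an earlier batch of level at least $j+K$ is still running.
4. Every packet is delivered, and $J\le\Phi<\infty$.

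*Proof.* See Appendix A. ∎

Now fix a $\mu$-channel schedule $\sigma$ of finite cost, and let $d_p$ be the delay of packet $p$ under $\sigma$. For a level-$j$ service, define
$$S^*=\{p\in Q_j: d_p\le a_j/2\}.$$

**Lemma 4.** Each $S^*$ has an admissible code such that, over all services of one level, these codes use at most $2M(\sigma)$ transmissions in total. If $\mu=1$, then $|S^*|\le4Na_j$. If $a_j\ge N$, then $S^*$ also has an admissible code with at most $4N^2|S^*|$ transmissions.

*Proof.* For $j=0$, apply Lemma 2 to the single slot of the window. For $j\ge1$, cut the window into at most four pieces of length $a_j/2$, and extend each piece by the next $a_j/2$ slots. The packets of $S^*$ that arrive in a piece are delivered by $\sigma$ within its extension. Lemma 2 gives one code per piece, and we run these codes in parallel. A slot lies in at most two extensions of a given level, which proves the first claim.

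If $\mu=1$, this code has at most $4Na_j$ transmissions and at most $4Na_j$ receptions. The second claim follows from Lemma 2.

For the third claim, if $\mu=\infty$, forward all packets in parallel. If $\mu=1$ and $N|S^*|\le a_j$, forward them one after another. Otherwise the code above has at most $4Na_j<4N^2|S^*|$ transmissions. ∎

**Theorem 5.** Let $s_B=8+4\lceil\log_B(16N^3)\rceil$. In every $N$-node network and for every $C\ge0$, Algorithm 1 uses at most $s_B\mu$ channels and satisfies
$$J\le s_B\,C\,M(\sigma)+32B\,D(\sigma)$$
for every arrival pattern and every $\mu$-channel schedule $\sigma$.

*Proof.* Appendix B shows that
$$\Phi\le16B\,D(\sigma)+2(K+1)\,C\,M(\sigma)+\Phi/2. \tag{2}$$
The theorem follows from Lemma 3, since $s_B=4(K+1)$. ∎

**Remark 6.** Taking $B=\Theta(\log N/\log\log N)$ makes both coefficients $O(\log N/\log\log N)$. Taking $B=2$ and $C=0$ shows that, with $O(\log N)$ channels, the total delay is at most 64 times the one-channel optimum.

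## IV. A converse for arbitrary codes

### A. Ideas underlying the construction

We release a burst of packets and then a sequence of smaller, more urgent instances. An offline schedule adds the burst to transmissions that it makes for those instances anyway. A randomly marked part of the burst can be carried only by the first half of the instances. The marking is not revealed until the second half.

An online scheduler could hedge by sending mixtures of the whole burst during the first half. To defeat this, we arrange the receivers in a grid with $L$ columns. A row can be served by its own row sum, but choosing the right rows requires the marking. It can also be served by the column sums, but these take $L$ times as many transmissions. Lemma 8 shows that no code escapes this choice. Each of $L$ nested levels then adds a constant fraction of the offline cost.

### B. The random traffic

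Fix integers $L\ge2$ and $\lambda\ge1$, and an even integer $R\ge2$. Put
$$\rho=2LR,\qquad T_j=\lambda\rho^j,\qquad w_j=\rho^{L-j},\qquad T=T_L .$$
Note that $w_jT_j=T$ for every $j$.

**Time.** A *frame* of level 0 consists of $\lambda$ slots. For $1\le j\le L$, a *round* of level $j$ consists of $2L$ consecutive frames of level $j-1$. A frame of level $j$ consists of $R$ consecutive rounds of level $j$, so it has $T_j$ slots. The slots $1,\dots,T$ form one frame of level $L$. Each round $g$ has an independent uniform *label* $i_g\in[L]=\{1,\dots,L\}$.

**Receivers.** For each $j\in[L]$ and $q\in[R]$ there is a separate grid of receivers. It has $L^2$ rows $(z,i)\in[L]^2$, it has $L$ columns, and each cell contains $w_j$ receivers. This grid is used by the $q$-th round of every level-$j$ frame. In a round $g$, the $L$ rows $(z,i_g)$ are *marked*.

There are $RL^3\sum_{j=1}^Lw_j<L^2\rho^L$ receivers. The construction therefore fits in the single-relay network whenever $N\ge L^2\rho^L$.

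**Packets.** In the first slot of a level-$j$ round $g$, a *burst* arrives with $T_{j-1}$ packets for each receiver of $g$. The packets for marked rows are called *marked*. Besides the relay, a packet of this burst is held by:

- **(H1)** the other receivers of $g$ in the row or the column of its destination;
- **(H2)** all receivers of levels below $j$;
- **(H3)** the following receivers of each higher-level round $g'$ that contains $g$. Let $g$ lie in the $x$-th of the $2L$ frames of $g'$. If $x\le L$, they are the receivers in rows $(x,1),\dots,(x,L)$. If $x>L$, they are the receivers in the unmarked rows of $g'$.

Observe that no header depends on $i_g$ before the second half of $g$.

**Lemma 7.** For all labels, there is a one-channel schedule $\sigma$ with
$$M(\sigma)=T,\qquad D(\sigma)+n\le\frac{L^3T^2}{2R}.$$

*Proof.* Consider a slot $t\le T$. For each level $j$, let $g$ be the level-$j$ round containing $t$, and let $t$ be the $b$-th slot of the $x$-th frame of $g$. If $x\le L$, select the receivers of $g$ in row $(x,i_g)$. If $x>L$, select those in the unmarked rows of column $x-L$. Take the $b$-th packet that each selected receiver has in the burst of $g$. The relay sends the sum of these packets over all levels.

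A selected receiver holds the other summands of its level by (H1), those of higher levels by (H2), and those of lower levels by (H3). It therefore decodes its packet. Every packet is sent during its own round.

Level $j$ has $T/(2LT_{j-1})$ rounds, each with $L^3w_jT_{j-1}$ packets. Each of these packets has $d_p+1\le2LT_{j-1}$. The level thus contributes at most $TL^3w_jT_{j-1}=L^2T^2/(2R)$ to $D(\sigma)+n$. ∎

### C. Analysis of an arbitrary online algorithm

Fix a deterministic online algorithm with any number of channels. Let the payloads be independent and uniform, and measure information in units of $\log|\Sigma|$. Information is computed for fixed labels, and $\mathbb E$ averages over the labels.

For a frame or round $u$, let $P(u)$ denote the payloads of the bursts of all rounds inside $u$, including $u$ itself if it is a round. Let $\operatorname{past}(u)$ denote the payloads that arrive before $u$ begins, together with the bursts of the higher-level rounds containing $u$. Let $Y_F$ denote the symbols sent during a frame $F$.

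For a frame $F$, and for one of its $R$ rounds $g$ with frames $F_1,\dots,F_{2L}$, define
$$e(F)=I\big(Y_F;P(F)\mid\operatorname{past}(F)\big),\qquad f(g)=I\big(Y_F;P(g)\mid\operatorname{past}(g)\big),$$
$$\Delta(g)=f(g)-\sum_{x=1}^{2L}e(F_x).$$
For a frame of level 0 we have $e(F)=0$. For any other frame, the chain rule gives $e(F)=\sum_g f(g)$. Finally, let $m(g)$ be the number of marked packets in the burst of $g$ that are delivered by the end of $F$.

The next lemma is the core of the converse. Delivering marked packets in time requires information beyond what the lower levels already use.

**Lemma 8.** For every round $g$ of level $j$,
$$\frac{\mathbb E\,m(g)}{Lw_j}\le2\,\mathbb E\,\Delta(g)+\frac2L\,\mathbb E f(g).$$

*Proof.* See Appendix C. ∎

**Lemma 9.** Let $M_T$ be the number of transmissions in slots $1,\dots,T$. On the random traffic, every online algorithm, possibly randomized, satisfies
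$$2LT\;\mathbb E M_T+\mathbb E D\ge\frac{L^2T^2}{8}. \tag{3}$$

*Proof.* By conditioning on the random bits, we may assume that the algorithm is deterministic. Let $e_j$ be the expected sum of $e(F)$ over the level-$j$ frames. Then $e_0=0$. Also $e_j\le\mathbb EM_T$, because these frames are disjoint and a symbol has entropy at most one.

Let $m_j$ be the sum of $m(g)$ over the level-$j$ rounds. Summing Lemma 8 over all rounds gives
$$\sum_{j=1}^L\frac{\mathbb E\,m_j}{Lw_j}\le\sum_{j=1}^L\Big(2(e_j-e_{j-1})+\frac{2e_j}{L}\Big)\le4\,\mathbb EM_T. \tag{4}$$

The first $R/2$ rounds of the level-$j$ frames have $Lw_jT/4$ marked packets in total. If one of these is not delivered within its frame, its delay is at least $T_j/2$. Let $D_j$ be the total delay of the level-$j$ bursts. Then $m_j\ge Lw_jT/4-2D_j/T_j$, that is,
$$\frac{m_j}{Lw_j}\ge\frac T4-\frac{2D_j}{LT}.$$
Substitute this into (4) and multiply by $LT/2$. ∎

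### D. The lower bounds

**Theorem 10.** Consider any randomized online algorithm in the single-relay network with $N$ nodes.

1. Let $L\ge2$ be an integer with $L^2(4L^3)^L\le\min\{N,C\}$. Even with unlimited channels, the competitive ratio against $OPT_1$, and hence against $OPT_\infty$, is at least $L/34$.

2. Let $s\ge1$ be an integer and let $\beta\ge1$. Suppose that one of the following holds:
   - (a) $C\ge0$, and the algorithm uses $s$ channels and is $\beta$-competitive against $OPT_1$.
   - (b) $C\ge N$, and the algorithm, with unlimited channels, satisfies $\mathbb EJ\le s\,C\,M(\sigma)+\beta D(\sigma)$ for every arrival pattern and every one-channel schedule $\sigma$.

   Then
   $$\beta\ge\frac{N^{1/(64s)}}{2^{19}s^2}.$$

*Proof.* For part 1, take $R=2L^2$, so that $\rho=4L^3$. Take $\lambda=\lfloor C/(2L\rho^L)\rfloor\ge1$, so that $2LT\le C\le4LT$. By (3), the expected online cost is at least $L^2T^2/8$ for some choice of labels. By Lemma 7,
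$$OPT_1\le4LT^2+LT^2/4=17LT^2/4$$
for every choice of labels. The ratio is therefore at least $L/34$.

For part 2, take $L=64s$. The claim is that $\beta\ge N^{1/L}/(128L^2)$, which is trivial if $N^{1/L}<16L$. Otherwise, let $R$ be the largest even integer not exceeding $N^{1/L}/(4L)$. Then
$$R\ge\frac{N^{1/L}}{8L},\qquad L^2\rho^L\le L^22^{-L}N\le N .$$
It suffices to show that $\beta\ge R/(16L)$.

In case (a), $M_T\le sT$, so (3) gives $\mathbb ED\ge L^2T^2/16$. Choose $\lambda$ so large that $C\le L^3T/(2R)$. Lemma 7 gives $OPT_1\le L^3T^2/R$, and hence $\beta\ge R/(16L)$.

In case (b), choose $\lambda$ as in part 1. Then (3) and Lemma 7 give
$$\frac{L^2T^2}{8}\le4sLT^2+\beta\,\frac{L^3T^2}{2R}.$$
Since $4sL=L^2/16$, we obtain $\beta\ge R/(8L)$. ∎

**Theorem 11.** There is an absolute constant $c>0$ such that the following hold for all large $N$, for deterministic and randomized algorithms alike.

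1. With unlimited channels, the optimal ratio against $OPT_\infty$, in the worst case over $N$-node networks and over $C$, is $\Theta(\log N/\log\log N)$.
2. Let $12\le s\le c\log N/\log\log N$ and $C\ge0$. With $s$ channels, the optimal ratio against $OPT_1$ in the worst $N$-node network is $N^{\Theta(1/s)}$.
3. Let $s$ be in the same range, let $C\ge N$, and let channels be unlimited. In the worst $N$-node network, the least $\beta$ for which an online algorithm guarantees $\mathbb EJ\le s\,C\,M(\sigma)+\beta D(\sigma)$ for all $\sigma$ is $N^{\Theta(1/s)}$.

*Proof.* Part 1 follows from Remark 6 and part 1 of Theorem 10 with $C\ge N$.

For the upper bounds in parts 2 and 3, put $k=\lfloor s/4\rfloor-2\ge1$. Apply Theorem 5 with the least even $B\ge(16N^3)^{1/k}$. Then $s_B\le s$, and $\max\{s,32B\}=N^{O(1/s)}$ in the stated range.

For the lower bounds, $c=1/512$ gives $N^{1/(128s)}\ge(\log N)^4\ge2^{19}s^2$ for large $N$. Theorem 10 then gives $\beta\ge N^{1/(128s)}$. ∎

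### E. Packets known only to their sources

So far, the adversary has given side information to the receivers. The lower bound persists when all side information must be overheard.

**Proposition 12.** For every integer $L\ge2$, there are a directed network with $L^{O(L)}$ nodes and a cost $C$ with the following property. Even if every packet has exactly one holder, every randomized online algorithm with unlimited channels has ratio at least $L/34$ against $OPT_\infty$.

*Proof.* We replace the relay by a long path. See Appendix D. ∎

## V. Concluding remarks

For centralized scheduling with unlimited transmissions, not knowing the traffic costs a factor $\Theta(\log N/\log\log N)$ in the worst network. Under interference, an algorithm with a fixed number of channels can lose a polynomial factor, whereas $O(\log N/\log\log N)$ channels recover the smaller ratio. In the single-relay converse, the offline schedule sends only instantly decodable sums, while the online scheduler may use any causal code.

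Several questions remain. Step 4 of Algorithm 1 contains static network coding as a special case, and we do not claim that it can be solved efficiently or distributedly. We also do not know whether $o(\log N)$ channels suffice for a constant delay ratio. Finally, our bounds are tight only in the worst network. It would be useful to identify the topologies that admit a constant ratio.

## Appendix A: Proof of Lemma 3

**Part 1.** The window of the level-0 service in slot $t$ is $\{t\}$. For $j\ge1$, put $c_j=a_1+\dots+a_{j-1}<a_j$, with $c_1=0$. Consider a level-$j$ service in slot $t$. Let $t^-$ be the slot of the previous level-$j$ service, or 0 if there is none. Then $t-t^-\in\{a_j,2a_j\}$. We claim that the window is $(t^--c_j,\;t-c_j]$.

It suffices to show that a packet that ever enters $Q_j$ has done so by this service exactly when it arrived by slot $t-c_j$. For $j=1$, this holds because level 0 is served first. For $j\ge2$, the last level-$(j-1)$ service before $t$ is in slot $t-a_{j-1}$. By induction, its window ends at $t-a_{j-1}-c_{j-1}=t-c_j$.

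**Part 2.** If $Nm>a_j$, the bound on the duration follows from admissibility. Otherwise, forwarding the $m$ packets one after another is admissible. By optimality and the tie-breaking rule, the batch then has at most $Nm$ transmissions, and it has no silent slots.

In any slot, at most one batch of level 0 and at most $K$ other batches are running. Each uses at most four channels.

**Part 3.** Let the blocked service be in slot $t$. Consider a running batch of level $j'\ge1$ that started in slot $t'<t$. Since $a_{j'}$ divides $t'$ and $t'<t<t'+a_{j'}$, it does not divide $t$. Hence $j'>j$. Two batches of the same level never overlap, so the $K$ running batches have distinct levels above $j$.

**Part 4.** Take $j$ with $a_j\ge Nn$ and $\theta_j>CNn$. A batch that blocks a level-$j$ service started at an earlier multiple of $a_j$, so it lasts more than $Nn$ slots. This contradicts part 2, and so level $j$ is never blocked. Forwarding all of $Q_j$ is admissible and has value less than $\theta_j$, so no packet passes beyond level $j$. Thus every packet is delivered and $\Phi<\infty$.

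A packet in a level-0 batch has no delay. A packet in a batch of level $j\ge1$ waits less than $2a_j+c_j<3a_j$ slots for the batch to start. Its delay is therefore less than $4a_j=\theta_{j-1}$, which was included in $\Phi$ when it entered $Q_j$. All transmission costs are included in $\Phi$ as well. ∎

## Appendix B: Proof of inequality (2)

Write the value of each service as $\theta_j|Q_j\setminus S^*|$ plus an *excess*. The excess is always at most $\theta_j|S^*|$, because $S=\emptyset$ is either forced or available. If the service is not blocked, the excess is also at most $C$ times the number of transmissions of any admissible code for $S^*$.

Each packet takes part in at most one service of each level. If $n_j$ packets enter $Q_j$ in total, then
$$\sum_{j\ge1}\theta_{j-1}n_j\le\Phi. \tag{5}$$
The terms $\theta_j|Q_j\setminus S^*|$ sum to at most
$$\sum_p\;\sum_{j:\,a_j<2d_p}4Ba_j\le16B\,D(\sigma).$$
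We bound the excess in four cases.

**1) Unblocked services with $\theta_j\le C/N$.** By Lemma 2, their excess totals at most
$$n\sum_{j:\,\theta_j\le C/N}\theta_j\le\frac{2nC}N\le2C\,M(\sigma).$$

**2) Unblocked services with $a_j\ge4N^2\max\{C,1\}$.** Here $j\ge1$ and $a_j\ge N$. By Lemma 4, the excess is at most $4CN^2|S^*|\le a_j|S^*|=\theta_{j-1}|S^*|/4$. By (5), the total is at most $\Phi/4$.

**3) The other unblocked services.** Their levels satisfy
$$\frac{\max\{C,1\}}{4BN}<a_j<4N^2\max\{C,1\}.$$
There are at most $\lceil\log_B(16BN^3)\rceil=K$ such levels. By Lemma 4, the total is at most $2KC\,M(\sigma)$.

**4) Blocked services.** Here $\mu=1$, so by Lemma 4 the excess at level $j$ is at most $4Na_j\theta_j$. Charge it to a running batch of level at least $j+K$, which exists by Lemma 3.

Consider a batch of level $j'$ with $m$ packets and duration $\ell\le Nm$. For $j<j'$ it starts at a multiple of $a_j$, so at most $\ell/a_j$ level-$j$ services occur while it runs. Its total charge is at most
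$$4N\ell\sum_{j\le j'-K}\theta_j\le8N^2m\,B^{1-K}\theta_{j'-1}\le\frac{m\,\theta_{j'-1}}4,$$
because $B^{K-1}\ge16N^3\ge32N^2$. By (5), these charges total at most $\Phi/4$.

Adding the five bounds gives (2). ∎

## Appendix C: Proof of Lemma 8

We use two standard facts. Let $Z,Z',Z_1,\dots,Z_k$ be mutually independent, and let $Y$ be arbitrary. Then
$$I(Y;Z_1\mid Z)\le I(Y;Z_1\mid Z,Z'),\qquad \sum_{r=1}^k I(Y;Z_r\mid Z)\le I(Y;Z_1,\dots,Z_k\mid Z). \tag{6}$$
The first holds because its right side equals $I(Y,Z';Z_1\mid Z)$. The second follows from the first and the chain rule.

Let $F$ be the level-$j$ frame containing $g$. All information terms below are conditioned on $\operatorname{past}(g)$, which determines every symbol sent before $g$. We abbreviate $f=f(g)$ and $\Delta=\Delta(g)$, and use the following notation.

- $Y=Y_F$, and $Y'$ is the part of $Y$ sent before the second half of $g$.
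- $P_x=P(F_x)$ for the frames $F_1,\dots,F_{2L}$ of $g$. Also $P=(P_1,\dots,P_L)$ and $P'=(P_{L+1},\dots,P_{2L})$.
- $G$ is the burst of $g$, so that $f=I(Y;G,P,P')$.
- $X_z$ is the part of $G$ destined for the marked row $(z,i_g)$.
- $V_{z,y}$ is the part of $G$ destined for column $y$ outside row $(z,i_g)$.
- $U_i$ is the part of $G$ destined for the rows $(1,i),\dots,(L,i)$. Thus $U_{i_g}=(X_1,\dots,X_L)$.

**Step 1: What $\Delta$ controls.** Put $e'=\sum_{x\le L}e(F_x)$. The past of $F_x$ consists of $\operatorname{past}(g)$, $G$ and $P_1,\dots,P_{x-1}$. The chain rule therefore gives
$$I(Y';P\mid G)\ge e',\qquad I(Y;P'\mid G,P)\ge\sum_{x>L}e(F_x).$$
The second inequality implies $I(Y;G,P)\le e'+\Delta$. The first implies both $I(Y;P\mid G)\ge e'$ and $I(Y';G,P)\ge e'$. Subtracting each of these from $I(Y;G,P)$ yields
$$I(Y;G)\le\Delta,\qquad I(Y;G,P\mid Y')\le\Delta. \tag{7}$$

**Step 2: Decoding.** Consider a receiver in row $(z,i_g)$ and column $y$. We list the payloads outside $\operatorname{past}(g)$ that it holds by the end of $F$.

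- Rule (H1) gives it only payloads in $X_z$ and $V_{z,y}$.
- Rule (H2) gives it none, since the higher-level bursts so far are in $\operatorname{past}(g)$.
- Rule (H3) gives it $P_z$. It gets nothing in $P'$, because its row is marked.
- It holds nothing from the later rounds of $F$, because those rounds use other grids.

Let $O\subseteq X_z$ be the set of its packets in $G$ that it decodes by the end of $F$. Given $\operatorname{past}(g)$, these payloads are a function of $Y$, $P_z$ and $(X_z\cup V_{z,y})\setminus O$. Hence
$$|O|\le I(Y;X_z,V_{z,y}\mid P_z)=I(Y;X_z\mid P_z)+I(Y;V_{z,y}\mid P_z,X_z).$$
Summing over the $w_j$ receivers of each marked cell gives
$$\frac{m(g)}{w_j}\le L\sum_z I(Y;X_z\mid P_z)+\sum_{z,y}I(Y;V_{z,y}\mid P_z,X_z). \tag{8}$$

**Step 3: The column terms.** For a fixed $z$, the sets $V_{z,1},\dots,V_{z,L}$ partition $G\setminus X_z$. By (6) and (7),
$$\sum_y I(Y;V_{z,y}\mid P_z,X_z)\le I(Y;G,P_z)\le\Delta+I(Y;P_z\mid G).$$
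By (6) again, $\sum_zI(Y;P_z\mid G)\le I(Y;P\mid G)\le f$. The last sum in (8) is thus at most $L\Delta+f$.

**Step 4: The row terms.** By (6) and (7),
$$\begin{aligned}\sum_zI(Y;X_z\mid P_z)&\le\sum_zI(Y;X_z\mid P)\le I(Y;U_{i_g}\mid P)\\&=I(Y';U_{i_g}\mid P)+I(Y;U_{i_g}\mid P,Y')\\&\le I(Y';U_{i_g}\mid P)+\Delta .\end{aligned}$$

We now use the assumption that the algorithm is online. Fix all labels other than $i_g$. The headers that arrive before the second half of $g$ do not depend on $i_g$, so neither do the functions that produce $Y'$. The $L$ numbers $I(Y';U_i\mid P)$, $i\in[L]$, are therefore the same for every value of $i_g$. For every such value, (6) gives
$$\sum_iI(Y';U_i\mid P)\le I(Y';G\mid P)\le f.$$
Since $i_g$ is uniform, it follows that $\mathbb E\,I(Y';U_{i_g}\mid P)\le\mathbb Ef/L$.

Substituting Steps 3 and 4 into (8) gives $\mathbb E\,m(g)/w_j\le2L\,\mathbb E\Delta+2\,\mathbb Ef$. ∎

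## Appendix D: Proof of Proposition 12

Use the random traffic with $R=2L^2$ and $\lambda=1$, and put $h=L^2\rho^L$. By Lemmas 2 and 7, $n\le hT$.

**The network.** Keep the receivers, and give them no outgoing links. Replace the relay by a directed path $v_1\to\dots\to v_h$, where all receivers hear $v_h$. The set of receivers holding a given packet is determined by fewer than $L$ labels, so it has at most $L^L$ possible values. For each packet and each such set, add a source that hears nobody and is heard by $v_1$ and by that set. Each non-silent mode has a single transmitter. There are at most $2h+hTL^L=L^{O(L)}$ nodes.

**The traffic.** Replace each slot by a block of $h+1$ slots. A packet arrives in the first slot of its block. Its only holder is the source that matches its original set of holders. Set $C=2LT(h+1)/h$.

**The offline cost.** Each source transmits its packet on arrival. In the remaining $h$ slots of block $t$, the path carries the sum that Lemma 7 sends in slot $t$. This takes $n+hT\le2hT$ transmissions, and the total delay is at most $(h+1)(D(\sigma)+n)\le(h+1)LT^2/4$. Hence
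$$OPT_\infty\le(h+1)\cdot17LT^2/4.$$

**The online cost.** Take any online algorithm for this network, and let $M^{(k)}$ be the number of transmissions of $v_k$. For each $k$, define a single-relay algorithm that sends in slot $t$ all symbols that $v_k$ sends in block $t$. It is online, because all arrivals of a block occur in its first slot.

By the end of slot $t$, a receiver in the single-relay network can reconstruct everything that it would hear in the first $t$ blocks. It holds the payload of every source that it hears and that has a packet, and it can simulate $v_{k+1},\dots,v_h$. The single-relay algorithm thus has total delay at most $D/(h+1)$. Lemma 9 gives
$$2LT\;\mathbb EM^{(k)}+\frac{\mathbb ED}{h+1}\ge\frac{L^2T^2}8 .$$
Averaging over $k$ yields $\mathbb EJ\ge(h+1)L^2T^2/8$. The ratio is therefore at least $L/34$. ∎
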